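\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Xn}{{\mathcal{X}^n}}
\newcommand{\Yn}{{\mathcal{Y}^n}}
\newcommand{\Un}{{\mathcal{U}^n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\veps}{\varepsilon}

\begin{document}
\title{Optimal Transport Q-Q and Potential Plots:\\ A Short Proof of the Characterisation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport (OT) Q-Q plots and potential plots compare two multivariate samples by matching both to a uniform sample on the unit ball. The main theorem of Singha, Kratz and Vadlamani states that, for laws with convex support, each plot collapses onto the diagonal exactly when the laws agree. We give a short, self-contained argument based on conjugate potentials. It uses no result from OT theory, not even the Brenier--McCann theorem. For potential plots, we obtain the equivalence for arbitrary laws, with almost sure convergence. For Q-Q plots, we obtain it for arbitrary laws on compact sets of continuity points of the OT quantile. This gives the original statement whenever the quantile is continuous, as the original proof takes it to be. The restriction cannot be dropped: one implication of the printed theorem fails for an absolutely continuous law with support $\R^2$.
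\end{abstract}

{\it Keywords:} Q-Q plots; multivariate quantile; optimal transport; convex conjugate; consistency

\section{Introduction}

A Q-Q plot is read through a simple rule: two large samples come from the same law when the plotted points lie along the diagonal. In higher dimension, one must first decide which observations to pair. \cite{Easton1990} paired them by an optimal assignment, and \cite{Dhar2014} used geometric quantiles. \cite{SKV} used the OT quantiles of \cite{Chernozhukov2017} and \cite{Hallin2021}, and added a single bivariate plot of the OT potentials. Their main result, Theorem~3.2, states the rule for these two plots.

The difficulty lies in the convergence of empirical quantiles and potentials. \cite{SKV} derive it from the Glivenko--Cantelli theorem of \cite{Hallin2021} and from an adaptation of a theorem of \cite{Chernozhukov2017} on compactly supported laws. Other routes exist. \cite{Ghosal2022} treat semi-discrete quantiles whose limit is a homeomorphism. Theorem~2.8 of \cite{delBarrio2019} gives convergence of potentials, up to constants, under second moment conditions. The closest work to ours is \citet[Theorem~1.1]{Segers2022}, who needs no moments and proves uniform convergence of the maps on compact sets where the limit is single-valued. The last two proofs rest on graphical convergence of maximal cyclically monotone maps. Without moments, the limit is identified by the uniqueness theorem of \cite{McCann1995}, whose proof refines a geometric argument of Aleksandrov.

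Two observations allow us to do without these tools. First, a potential with infimum $0$ on the unit ball has a conjugate that is $1$-Lipschitz and vanishes at the origin, whatever the data. Both plots can be read off this conjugate, so the Arzel\`a--Ascoli theorem handles them together. Second, uniqueness follows in a few lines from the fact that two ordered random variables with the same law are equal.

The paper contributes the following:
\begin{itemize}
\item[(i)] We prove the characterisation from two short lemmas. Their conclusions are essentially known from the works above; the gain is in the proofs.
\item[(ii)] We assume nothing on supports, densities or moments, and obtain almost sure statements for both plots.
\item[(iii)] We show that one implication of the printed theorem is false. For equal laws with convex support, the Q-Q plot need not concentrate uniformly near a discontinuity of the quantile. We prove this implication away from discontinuities, and every other implication as printed (Remark~\ref{rk:compare}).
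\end{itemize}

{\it Notation:} $B^d$ is the open unit ball of $\R^d$ and $\mu$ is the uniform law on it. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the canonical basis, and $T\sharp\mu$ for the image of $\mu$ under $T$. The probability space is complete, and $\pr^*$ is outer probability.

{\it Structure of the paper:} Section~\ref{sec:prelim} gives the definitions and the two lemmas, and Section~\ref{sec:main} deduces the theorem. Section~\ref{sec:example} contains the counterexample, which plays no part in the proof.

\section{Background and preliminaries on OT quantiles and potentials}\label{sec:prelim}

Besides the theorems of Arzel\`a--Ascoli and Prokhorov, linear programming duality and the almost sure weak convergence of empirical measures, we use only the following textbook facts. A finite convex function on an open convex set is locally Lipschitz and has a subgradient at every point. It is differentiable on a set of full measure, on which its gradient is continuous and is the only subgradient \citep[Theorems 10.4, 23.4, 25.1, 25.5]{Rockafellar1970}. A locally Lipschitz function on $B^d$ whose gradient vanishes almost everywhere is constant.

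\subsection{Population quantile and potential}

Let $\F$ be the set of convex functions $f:B^d\to[0,\infty]$ with $\inf f=0$. For $f\in\F$, the conjugate
\[
f^*(x)=\sup_{u\in B^d}\{\ip{u}{x}-f(u)\},\qquad x\in\R^d,
\]
vanishes at $0$ and is convex and $1$-Lipschitz. A vector $x$ is a subgradient of $f$ at $u$, written $x\in\partial f(u)$, exactly when this supremum is attained at $u$. Hence
\begin{equation}\label{eq:max}
x\in\partial f(u)\quad\Longrightarrow\quad
f(u)=\ip{u}{x}-f^*(x)\ \ge\ \ip{u}{z}-f^*(z)\quad\text{for all }z\in\R^d.
\end{equation}

\begin{definition}{\bf (OT potential and quantile; \cite{Chernozhukov2017})}
An OT potential of a law $\nu$ on $\R^d$ is a finite function $\varphi_\nu\in\F$ with $\nabla\varphi_\nu\sharp\mu=\nu$. The OT quantile $T_\nu=\nabla\varphi_\nu$ is defined on the set $D_\nu\subset B^d$ where $\varphi_\nu$ is differentiable.
\end{definition}

We begin with uniqueness. Existence will come out of Lemma~\ref{lem:conv}.

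\begin{lemma}\label{lem:unique}
A law $\nu$ on $\R^d$ has at most one OT potential.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be two of them. Take $U\sim\mu$ and put $X=\nabla f(U)$, $Y=\nabla g(U)$. By \eqref{eq:max}, applied to $f$ and to $g$,
\[
f^*(X)-f^*(Y)\ \le\ \ip{U}{X-Y}\ \le\ g^*(X)-g^*(Y).
\]
So the bounded function $h=\arctan(g^*-f^*)$ satisfies $h(Y)\le h(X)$. Both sides have mean $\int h\,d\nu$, so they are almost surely equal, and then both inequalities above are equalities. The first equality reads $f(U)=\ip{U}{Y}-f^*(Y)$, that is, $Y\in\partial f(U)=\{X\}$. Thus $\nabla f=\nabla g$ almost everywhere, and $f-g$ is constant. The constant is $0$ because $\inf f=\inf g$.
\end{proof}

\subsection{Empirical quantile and potential, and their convergence}

Let $\Xn=(X_1,\dots,X_n)$ and $\Un=(U_1,\dots,U_n)$ be the first $n$ terms of i.i.d.\ sequences with laws $\nu$ and $\mu$. Denote their empirical measures by $\nu_n$ and $\mu_n$.

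\begin{definition}{\bf (Empirical OT quantile and potential; \cite{SKV})}
Set $T_\Xn(U_j)=X_{\sigma(j)}$, where the permutation $\sigma$ minimises $\sum_j\|U_j-X_{\sigma(j)}\|^2$, or equivalently maximises $\sum_j\ip{U_j}{X_{\sigma(j)}}$. Let $\varphi_\Xn$ minimise $\sum_j f(U_j)+\sum_j f^*(X_j)$ over $f\in\F$.
\end{definition}

Any choice of minimisers is allowed, measurable or not. We only use complementary slackness:
\begin{equation}\label{eq:slack}
T_\Xn(U_j)\in\partial\varphi_\Xn(U_j),\qquad j=1,\dots,n.
\end{equation}
To recall the reason, duality for the assignment problem gives numbers with $a_j+b_i\ge\ip{U_j}{X_i}$, with equality when $i=\sigma(j)$. The nonnegative terms $f(U_j)+f^*(X_{\sigma(j)})-\ip{U_j}{X_{\sigma(j)}}$ all vanish for $f(u)=\max_i\{\ip{u}{X_i}-b_i\}+\text{const}$. They therefore vanish for every minimiser. The same holds if the dual problem is posed for functions on $\R^d$.

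The next lemma is deterministic.

\begin{lemma}\label{lem:conv}
Let $f_n\in\F$, and let $\pi_n$ be a probability measure carried by finitely many pairs $(u,x)$ with $x\in\partial f_n(u)$. Suppose that the marginals of $\pi_n$ converge weakly to $\mu$ and $\nu$. Then $\nu$ has an OT potential $\varphi_\nu$. Moreover, if $x_n\in\partial f_n(u_n)$ and $u_n\to u\in B^d$, then $f_n(u_n)\to\varphi_\nu(u)$, and $(x_n)$ is bounded with all its limit points in $\partial\varphi_\nu(u)$.
\end{lemma}

\begin{proof}
We may pass to subsequences, since by Lemma~\ref{lem:unique} they all lead to the same $\varphi_\nu$. By the theorems of Arzel\`a--Ascoli and Prokhorov, assume that $f_n^*\to\psi$ locally uniformly and $\pi_n\to\pi$ weakly. Then $\psi$ is convex and $1$-Lipschitz, $\psi(0)=0$, and $\pi$ has marginals $\mu$ and $\nu$. Define the convex function
\[
f(v)=\sup_{z\in\R^d}\{\ip{v}{z}-\psi(z)\}\ \ge 0,\qquad v\in\R^d.
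\]
Whenever $y_n\in\partial f_n(v_n)$ and $(v_n,y_n)\to(v,y)\in B^d\times\R^d$, taking limits in \eqref{eq:max} gives
\begin{equation}\label{eq:limit}
f_n(v_n)\longrightarrow\ip{v}{y}-\psi(y)=f(v),\qquad\text{and hence}\qquad y\in\partial f(v).
\end{equation}

Each neighbourhood of a point in the support of $\pi$ has positive $\pi_n$-mass for large $n$, so \eqref{eq:limit} applies to $\pi$-almost every $(v,y)$. Therefore $f$ is finite almost everywhere on $B^d$, hence everywhere on $B^d$ by convexity, and $y=\nabla f(v)$ holds $\pi$-almost everywhere. This gives $\nabla f\sharp\mu=\nu$. A subgradient $v_0$ of $\psi$ at $0$ has $\|v_0\|\le1$ and $f(v_0)=0$, so $f(tv_0)\le(1-t)f(0)\to0$ as $t\uparrow1$. Thus $f|_{B^d}$ is the OT potential of $\nu$.

In view of \eqref{eq:limit}, it remains to show that $(x_n)$ is bounded. Otherwise, we may assume that $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to e$. The concave function $z\mapsto\ip{u_n}{z}-f_n^*(z)$ is nonnegative at $0$ and at $x_n$, hence on the segment between them. In the limit, $\ip{u}{te}-\psi(te)\ge0$ for all $t>0$. So $f(u+se)\ge st$ for all $s,t>0$, which contradicts the finiteness of $f$ near $u$.
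\end{proof}

By \eqref{eq:slack}, the lemma applies almost surely to $f_n=\varphi_\Xn$ and the uniform measure $\pi_n$ on the matched pairs. In particular, every law has an OT potential. Let $\rho$ be a metric for weak convergence.

\begin{corollary}\label{cor:unif}
Fix a law $\nu$, a compact set $K\subset B^d$ and $\veps>0$. There is $\delta>0$ such that, for all $n$ and all data with $\rho(\mu_n,\mu)+\rho(\nu_n,\nu)<\delta$, every $U_j\in K$ satisfies
\[
|\varphi_\Xn(U_j)-\varphi_\nu(U_j)|<\veps
\qquad\text{and, if }K\subset D_\nu,\qquad
\|T_\Xn(U_j)-T_\nu(U_j)\|<\veps.
\]
\end{corollary}

\begin{proof}
Otherwise, take a sequence of violations with $\delta\to0$ whose offending points converge in $K$. This contradicts Lemma~\ref{lem:conv}, as $\varphi_\nu$ is continuous on $B^d$ and $T_\nu$ is continuous on $D_\nu$.
\end{proof}

\begin{remark}
Several ingredients have precedents. Lemma~\ref{lem:unique} adapts the duality argument for finite second moments \citep[Theorem~2.12]{Villani2003}. The arctangent removes the need for integrability, in the spirit of the truncation of potentials in \cite{Schachermayer2009}. Weak limits of discrete couplings are used by \cite{McCann1995}, and compactness of potentials by \cite{Chernozhukov2017}. The Lipschitz bound on the conjugate is familiar from work on center-outward ranks \citep{Hallin2021}. Bounding maximisers by concavity is a standard device in M-estimation \citep{Hjort1993}.
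\end{remark}

\section{Characterisation of equal laws by multivariate Q-Q plots}\label{sec:main}

Let $\Xn$, $\Yn$ and $\Un$ be the first $n$ terms of i.i.d.\ sequences with laws $\nu_X$, $\nu_Y$ and $\mu$. Both $\Xn$ and $\Yn$ are matched to $\Un$.

\begin{definition}{\bf (OT Q-Q and potential plots; \cite{SKV})}
For a compact set $K\subset B^d$, the $i$-th panel of the Q-Q plot and the potential plot are, respectively,
\begin{align*}
\Delta_i^n(K)&=\big\{\big(\ip{T_\Xn(U_j)}{e_i},\ip{T_\Yn(U_j)}{e_i}\big):\ j\le n,\ U_j\in K\big\},\\
\Gamma^n(K)&=\big\{\big(\varphi_\Xn(U_j),\varphi_\Yn(U_j)\big):\ j\le n,\ U_j\in K\big\}.
\end{align*}
\end{definition}

The points at distance less than $\eta$ from the diagonal form the strip $L_\eta=\{(a,b):|a-b|<\sqrt2\,\eta\}$. Put $D=D_{\nu_X}\cap D_{\nu_Y}$. We always have $\mu(D)=1$, and $D=B^d$ exactly when both quantiles extend continuously to $B^d$.

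\begin{theorem}\label{thm:main}
For arbitrary laws $\nu_X$ and $\nu_Y$ on $\R^d$, each of the following statements is equivalent to $\nu_X=\nu_Y$.
\begin{enumerate}[(i)]
\item For every compact $K\subset D$ and every $\eta>0$,
\[
\pr\Big(\liminf_{n\to\infty}\bigcap_{i=1}^d\{\Delta_i^n(K)\subseteq L_\eta\}\Big)=1.
\]
\item For every compact $K\subset B^d$ and every $\eta>0$,
\[
\lim_{n\to\infty}\pr^*\big(\Gamma^n(K)\subseteq L_\eta\big)=1.
\]
\end{enumerate}
When $\nu_X=\nu_Y$, the inclusion in (ii) also holds almost surely for all large $n$.
\end{theorem}

\begin{proof}
Given $K$ and $\eta$, let $E_n$ be the event that both samples satisfy the condition of Corollary~\ref{cor:unif} with $\veps=\eta/2$. It is measurable, and almost surely it occurs for all large $n$. In particular, $\pr(E_n)\to1$.

Suppose that $\nu_X=\nu_Y$. On $E_n$, the two coordinates of each point of $\Gamma^n(K)$ are within $\eta/2$ of the same number, so $\Gamma^n(K)\subseteq L_\eta$. The same is true of each $\Delta_i^n(K)$ if $K\subset D$. This proves (i), (ii) and the last assertion.

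Suppose that $\nu_X\ne\nu_Y$. The quantiles push $\mu$ to different laws, so they differ on a set of positive measure. The potentials then differ on a nonempty open set. By inner regularity, there are $\eta>0$, an index $i$ and compact sets $K_1,K_2\subset D$ of positive measure with
\[
|\ip{T_{\nu_X}-T_{\nu_Y}}{e_i}|>3\eta\ \text{ on }K_1,
\qquad
|\varphi_{\nu_X}-\varphi_{\nu_Y}|>3\eta\ \text{ on }K_2.
\]
Take $K=K_1\cup K_2$. The measurable event that $E_n$ occurs and $\Un$ meets both $K_1$ and $K_2$ has probability tending to $1$. On it, $\Delta_i^n(K)$ and $\Gamma^n(K)$ each contain a point $(a,b)$ with $|a-b|>2\eta$. Hence (i) and (ii) both fail.
\end{proof}

\begin{remark}\label{rk:compare}
Theorem~3.2 of \cite{SKV} assumes convex supports and states (i) for all compact $K\subset B^d$. Call this version (i$'$).
\begin{enumerate}
\item Since (i$'$) implies (i), Theorem~\ref{thm:main} gives three of the four printed implications for arbitrary laws: both directions for (ii), and (i$'$) $\Rightarrow\nu_X=\nu_Y$.
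\item It gives the fourth, $\nu_X=\nu_Y\Rightarrow$ (i$'$), whenever the quantile is continuous on $B^d$. The original argument needs this too: the proof of Lemma~2.11 there takes $T_\nu$ to be a homeomorphism on the ground that the support is convex.
\item Convex support does give continuity when $d=1$. In any dimension, it does so if the support is bounded and carries a density bounded away from $0$ and $\infty$ \citep{Caffarelli1992}. In general it does not, and the fourth implication can fail, as we show next.
\end{enumerate}
\end{remark}

\section{Example: Convex support is not enough}\label{sec:example}

In this section $d=2$, $K=\{u:\|u\|\le1/2\}$, and the three samples are independent.

\begin{proposition}\label{prop:counter}
There is an absolutely continuous law $\nu$ with support $\R^2$ such that, for $\nu_X=\nu_Y=\nu$,
\[
\limsup_{n\to\infty}\pr\big(\Delta_1^n(K)\not\subseteq L_{1/6}\big)>0.
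\]
In particular, (i$'$) fails.
\end{proposition}

The law will have very little mass near a horizontal segment. An observation falling there is paired with an observation of the other sample at almost the same height, and all such observations may be far away horizontally.

\subsection{A family of potentials}

Let $\W$ be the set of even $C^1$ functions $w$ on $[-1,1]$ such that $w(0)=0$ and $w'$ is nondecreasing and $1$-Lipschitz. This set is compact in $C^1$, and its members satisfy $w\ge0$ and $|w'(t)|\le|t|$. For $w\in\W$ and $u=(u_1,u_2)\in B^2$, put
\[
r_w(u)=\sqrt{u_1^2+w(u_2)^2},\qquad
g_w(u)=r_w(u)+\frac{\|u\|^2}{2}+\frac{(\|u\|-1/2)_+^2}{1-\|u\|}.
\]
All three terms are convex, nonnegative and zero at the origin. So $g_w$ is the OT potential of $\nu_w=\nabla g_w\sharp\mu$. Where $r_w>0$,
\begin{equation}\label{eq:grad}
\nabla g_w(u)=\frac{\big(u_1,\ w(u_2)w'(u_2)\big)}{r_w(u)}+b(u)\,u,
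\qquad\text{with } b\ge1,\ \text{ and } b=1\text{ on }K.
\end{equation}
We need two further properties.
\begin{itemize}
\item[(a)] All subgradients of $g_w$ at a given point have the same second coordinate. Indeed, $\partial g_w/\partial u_2$ exists everywhere, because $r_w(0,u_2)=w(u_2)$.
\item[(b)] If $x\in\partial g_w(u)$ and $z\in\partial g_w(v)$, then $\ip{x-z}{u-v}\ge\|u-v\|^2$, because $g_w-\|\cdot\|^2/2$ is convex. As $0\in\partial g_w(0)$, this gives $\ip{z}{v}\ge\|v\|^2$.
\end{itemize}

\begin{lemma}\label{lem:height}
For every $\veps>0$ there is $N(\veps)$ with the following property. If $n\ge N(\veps)$, $w\in\W$ and $\nu_X=\nu_Y=\nu_w$, then with probability at least $1-\veps$, for all optimal matchings and all $j\le n$,
\begin{equation}\label{eq:height}
\|T_\Xn(U_j)\|\le\tfrac14\quad\Longrightarrow\quad
U_j\in K\ \text{ and }\ |\ip{T_\Xn(U_j)-T_\Yn(U_j)}{e_2}|<\veps.
\end{equation}
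\end{lemma}

\begin{proof}
Otherwise there are $n_k\to\infty$ and $w_k\to w$ in $\W$ for which \eqref{eq:height} fails with probability greater than $\veps$. Realise the $k$-th pair of samples by applying $\nabla g_{w_k}$ to the first $n_k$ terms of two fixed i.i.d.\ sequences with law $\mu$, independent of each other and of $(U_j)$. By \eqref{eq:grad}, $\nabla g_{w_k}\to\nabla g_w$ locally uniformly off the line $u_1=0$. Hence, almost surely, both empirical measures converge weakly to $\nu_w$, and Lemma~\ref{lem:conv} applies to both samples. We show that \eqref{eq:height} then fails for only finitely many $k$, which contradicts the choice of $n_k$ and $w_k$.

Suppose that it fails along a subsequence, at reference points $u^k$ with partners $x^k$ and $y^k$. We may assume that $u^k\to u$ and $x^k\to x$, with $\|u\|\le1$ and $\|x\|\le1/4$. Choose reference points converging to $v=2u/3$. By Lemma~\ref{lem:conv}, their partners in the first sample have a limit point $z\in\partial g_w(v)$. Subgradients of the empirical potential are monotone, so $\ip{x-z}{u-v}\ge0$. Since $u-v=v/2$, property (b) yields
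\[
\|v\|/4\ \ge\ \ip{x}{v}\ \ge\ \ip{z}{v}\ \ge\ \|v\|^2.
\]
Thus $\|u\|\le3/8$, and $u^k\in K$ eventually. By Lemma~\ref{lem:conv} and (a), the second coordinates of $x^k$ and $y^k$ have the same limit. So \eqref{eq:height} holds at $u^k$ for large $k$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

{\it Choice of the law.} As $N(\veps)$ does not depend on $w$, we can choose the sample sizes first. For $k\ge0$, let $\delta_k=16^{-k}$. Set $n_0=1$ and take integers $n_k\ge\max\{N(\delta_k),16^3n_{k-1}\}$ for $k\ge1$. The numbers $c_k=1/(n_k\delta_k^3)$ are nonincreasing, with $c_0=1$. Noting that $\delta_k/8=2\delta_{k+1}$, define $w\in\W$ by
\[
w''(t)=c_k\qquad\text{for }\ \delta_k/8<|t|<2\delta_k,\quad k\ge0,
\]
and let $\nu=\nu_w$. For $k\ge1$, integrating twice gives
\begin{equation}\label{eq:w}
w(t)\le2c_k\delta_k^2\ \text{ if }|t|\le2\delta_k,
\qquad
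w(t)\ge c_k\delta_k^2/128\ \text{ if }|t|\ge\delta_k/4.
\end{equation}

{\it Density and support.} Since $w>0$ away from $0$, the function $g_w$ is $C^1$ away from the origin. By (b), $\nabla g_w$ has a $1$-Lipschitz inverse on its range, so $\nu$ is absolutely continuous. As $g_w$ tends to infinity at the unit circle, every $x\in\R^2$ is a subgradient at some $u\in B^2$. If $x_2\ne0$, then $u\ne0$ by (a). So $\nabla g_w$ is continuous near $u$, and $x=\nabla g_w(u)$ lies in the support of $\nu$. The support is closed, hence equal to $\R^2$.

{\it Two mass estimates.} For $k\ge1$, let
\[
A_k=\{x:\|x\|\le\tfrac14,\ |x_2|\le\delta_k\},\qquad
A_k'=\{x:|x_1|\le\tfrac12,\ |x_2|\le2\delta_k\}.
\]
In each coordinate of \eqref{eq:grad}, the two terms have the same sign. So $\nabla g_w(u)\in A_k'$ forces $|u_2|\le2\delta_k$ and $|u_1|\le r_w(u)/2$, whence $|u_1|\le w(u_2)\le2c_k\delta_k^2$. Such points $u$ cover an area of at most $16c_k\delta_k^3=16/n_k$.

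Next, let $\delta_k/4\le|u_2|\le\delta_k/2$ and $|u_1|\le c_k\delta_k^2/2048$. Then $u\in K$, and $|u_1|\le r_w(u)/16$ by \eqref{eq:w}. So $x=\nabla g_w(u)$ has $|x_1|\le1/8$ and $|x_2|\le2|u_2|\le\delta_k$, and lies in $A_k$. Such points $u$ cover an area of $1/(2048\,n_k)$. Dividing by the area of the disc, we get
\[
\nu(A_k')\le6/n_k,\qquad \nu(A_k)\ge10^{-4}/n_k.
\]

{\it A point far from the diagonal.} Take $n=n_k$. Consider the event that $\Xn$ meets $A_k$, that $\Yn$ misses $A_k'$, and that \eqref{eq:height} holds with $\veps=\delta_k$. By independence and Lemma~\ref{lem:height}, its probability is at least
\[
\big(1-e^{-10^{-4}}\big)(1-6/n_k)^{n_k}-\delta_k,
\]
which has a positive limit. On this event, choose $j$ with $x=T_\Xn(U_j)\in A_k$ and put $y=T_\Yn(U_j)$. By \eqref{eq:height}, $U_j\in K$ and $|y_2|<2\delta_k$. Since $y\notin A_k'$, we have $|y_1|>1/2$. Hence $|x_1-y_1|>1/4>\sqrt2/6$, and the point $(x_1,y_1)$ of $\Delta_1^n(K)$ lies outside $L_{1/6}$. \qed

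\section{Conclusion}

The characterisation of equal laws by OT plots follows from inequality \eqref{eq:max} and the compactness of normalised conjugates. The potential plot obeys the diagonal rule for all laws. The Q-Q plot obeys it away from the discontinuities of the quantile, and convexity of the support does not exclude stray points near them. When the laws agree, such points form a vanishing fraction of the plot, because $D$ contains compact sets of measure arbitrarily close to $1$.

We do not claim that every discontinuity produces stray points. We have also not revisited the entropic plots and tests of \cite{SKV}, which are separate results.

\begin{thebibliography}{99}

\bibitem[Caffarelli(1992)]{Caffarelli1992}
L.~A. Caffarelli. The regularity of mappings with a convex potential. \emph{Journal of the American Mathematical Society}, 5:99--104, 1992.

\bibitem[Chernozhukov et~al.(2017)]{Chernozhukov2017}
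V.~Chernozhukov, A.~Galichon, M.~Hallin, and M.~Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45:223--256, 2017.

\bibitem[del Barrio and Loubes(2019)]{delBarrio2019}
E.~del Barrio and J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. \emph{Annals of Probability}, 47:926--951, 2019.

\bibitem[Dhar et~al.(2014)]{Dhar2014}
S.~S. Dhar, B.~Chakraborty, and P.~Chaudhuri. Comparison of multivariate distributions using quantile--quantile plots and related tests. \emph{Bernoulli}, 20:1484--1506, 2014.

\bibitem[Easton and McCulloch(1990)]{Easton1990}
G.~S. Easton and R.~E. McCulloch. A multivariate generalization of quantile-quantile plots. \emph{Journal of the American Statistical Association}, 85:376--386, 1990.

\bibitem[Ghosal and Sen(2022)]{Ghosal2022}
P.~Ghosal and B.~Sen. Multivariate ranks and quantiles using optimal transport: Consistency, rates and nonparametric testing. \emph{Annals of Statistics}, 50:1012--1037, 2022.

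\bibitem[Hallin et~al.(2021)]{Hallin2021}
M.~Hallin, E.~del Barrio, J.~Cuesta-Albertos, and C.~Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: A measure transportation approach. \emph{Annals of Statistics}, 49:1139--1165, 2021.

\bibitem[Hjort and Pollard(1993)]{Hjort1993}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

\bibitem[McCann(1995)]{McCann1995}
R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80:309--323, 1995.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Schachermayer and Teichmann(2009)]{Schachermayer2009}
W.~Schachermayer and J.~Teichmann. Characterization of optimal transport plans for the Monge--Kantorovich problem. \emph{Proceedings of the American Mathematical Society}, 137:519--529, 2009.

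\bibitem[Segers(2022)]{Segers2022}
J.~Segers. Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508, 2022.

\bibitem[Singha et~al.(2024)]{SKV}
S.~Singha, M.~Kratz, and S.~Vadlamani. Comparing multivariate distributions: A novel approach using optimal transport-based plots. arXiv:2404.19700, 2024.

\bibitem[Villani(2003)]{Villani2003}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\end{thebibliography}
\end{document}
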